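\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}[1]{\mathcal{N}\!\mathcal{N}^{\rho}_{#1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\id}{id}

\title{Universal Approximation Below the Monotone Width Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kidger and Lyons proved that networks with $n$ inputs, $m$ outputs, arbitrary depth and width $n+m+2$ are uniform universal approximators, for a very large class of activation functions. With a monotone activation function the width cannot be less than a topological quantity $e(n,m)\le\min\{n+m,\max\{2n+1,m\}\}$, which the leaky ReLU attains. We show that nonmonotone activation functions pass this barrier. Let $\rho$ be continuous, not monotone, and $C^1$ and nonaffine on some interval; examples are GELU, SiLU, the sine and the square. Then width $\max\{2n,m\}$ always suffices, and width $n+m-1$ suffices if $m\ge n/2+2$. For all $m\ge n+3$ the minimum width is exactly $\max\{e(n,m)-1,m\}$, and no continuous activation function does better. With one more neuron, the same construction works for every continuous nonaffine function that has a nonzero derivative at a single point. This includes the whole class of Kidger and Lyons.
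\end{abstract}

\section{Introduction}

Our starting point is the universal approximation theorem for deep narrow networks of Kidger and Lyons \cite{KL}.

\begin{thm}[Kidger and Lyons]\label{thm:KL}
Suppose that $\rho\colon\R\to\R$ is continuous and nonaffine, and that at some point it is continuously differentiable with nonzero derivative. Then for each compact $K\subseteq\R^n$, the networks with activation function $\rho$, width $n+m+2$ and arbitrary depth are uniformly dense in $C(K;\R^m)$.
\end{thm}

How far can the width be lowered? Later work has approached this question through embeddings. A network of width $k$ with a monotone activation function is, up to arbitrarily small error, an embedding into $\R^k$ followed by a projection. Its width must therefore leave room for such an embedding. We write $e(n,m)$ for the dimension required. For $n\ge2$, we know of no earlier universality theorem for a continuous activation function at a width below $e(n,m)$.

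Many activation functions in use are not monotone, among them GELU, SiLU, Mish and the sine. This article shows that they are universal at width $e(n,m)-1$, provided that this number is at least $m$ and at least $3n/2+1$. A second neuron can never be saved. For instance, consider maps $\R^n\to\R^{2n}$. Theorem \ref{thm:KL} gives width $3n+2$, and every monotone activation function needs at least $2n+1$. We obtain $2n$, the size of the output layer. The square is also covered. Polynomials are the most expensive case in \cite{KL}, but here the square needs strictly fewer neurons than the ReLU.

Section 2 reviews the literature and Section 3 states the results. Section 4 proves them and Section 5 concludes. Three supporting proofs are given in the appendices.

\section{Existing work}

We begin with upper bounds in the uniform norm. Hanin and Sellke \cite{HS} obtained width $n+m$ for the ReLU. Kidger and Lyons \cite{KL} obtained $n+m+1$ for the nonpolynomial functions in Theorem \ref{thm:KL}, and for certain polynomials. Hwang \cite{Hwang} introduced the quantity $e(n,m)$ and showed that it is the minimum width for the leaky ReLU; see also Li, Duan, Ji and Cai \cite{Li}. Hwang further proved the bound $e(n,m)+1$ for the ReLU, and $e(n,m)+2$ for the nonpolynomial functions in Theorem \ref{thm:KL}. Yang, Zhou and Zhou \cite{Yang} obtained $\max\{2n+1,m\}$ for ELU and SELU, and $n+m$ for several variants of the ReLU.

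Next come lower bounds. Every activation function needs width at least $\max\{n,m\}$ \cite{Cai}. Continuous monotone ones need $n+1$ \cite{Johnson}, and they need $m+1$ if $n<m\le2n$ \cite{Kim}; see also \cite{Park,Rochau}. Hwang \cite{Hwang} proved the lower bound $e(n,m)$ for increasing activation functions. Chu and Weinkove \cite{CW} proved that every continuous monotone activation function needs width at least $n+\min\{n,m\}$ when $n\in\{2,3,4,7,8\}$.

Two earlier results on nonmonotonicity are close in spirit to ours. For $n=1$, Cai \cite{Cai} reached width $m$ with a specially designed activation function, whose extrema occur in every possible order. Ren and Lim \cite{RL} showed that a nonmonotone activation function can unlink the Hopf link by folding, at a width where monotone ones cannot.

The picture is different if discontinuous neurons are allowed, or if the error is measured in $L^p$. Widths close to $\max\{n,m\}$ are then possible \cite{Park,Cai,Kim,Shin}. We consider only continuous activation functions and the uniform norm.

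\section{Summary of Results}

\begin{dfn}
Following \cite{KL}, write $\NN{n,m,k}$ for the set of maps $\R^n\to\R^m$ computed by feedforward networks with one or more hidden layers of $k$ neurons, activation function $\rho$, and an affine output layer. The \emph{minimum width} $w_\rho(n,m)$ is the least $k$ such that $\NN{n,m,k}$ is uniformly dense in $C(K;\R^m)$ for every compact $K\subseteq\R^n$. It is $\infty$ if there is no such $k$.
\end{dfn}

\begin{dfn}
A continuous function $\rho\colon\R\to\R$ is \emph{admissible} if it is nonaffine and has a nonzero derivative at some point. It is \emph{curved} if there is a point $\alpha$ such that $\rho$ is differentiable near $\alpha$, the derivative is continuous and nonzero at $\alpha$, and $\rho$ is not affine on any neighbourhood of $\alpha$.
\end{dfn}

Every function in Theorem \ref{thm:KL} is admissible, and so is every curved function. A continuous function that is $C^1$ and nonaffine on some open interval is curved. Indeed, $\rho'$ takes uncountably many values on that interval, but only countably many at points where it is locally constant.

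Throughout, $B$ is the closed unit ball of $\R^n$. A map on $B$ is smooth if it is the restriction of a $C^\infty$ map on $\R^n$. An \emph{embedding} is a smooth injective map whose derivative is everywhere injective.

\begin{dfn}[Hwang \cite{Hwang}]
Let $e(n,m)$ be the least $k\ge m$ such that every continuous map $B\to\R^m$ can be uniformly approximated by the first $m$ coordinates of embeddings $B\to\R^k$.
\end{dfn}

Hwang uses a cube, which gives the same number after extending and rescaling. Taking graphs, or using Whitney's theorem that embeddings are dense when $k>2n$, gives
\begin{equation}\label{eq:e}
e(n,m)\le\min\bigl\{n+m,\ \max\{2n+1,m\}\bigr\}.
\end{equation}

Here is the main theorem.

\begin{thm}\label{thm:main}
Let $K\subseteq\R^n$ be compact, and let $k$ be an integer with
\[
k\ge\max\{e(n,m)-1,\ m\}\qquad\text{and}\qquad k\ge\min\{2n,\ 3n/2+1\}.
\]
\begin{enumerate}
\item[(a)] If $\rho$ is curved and not monotone, then $\NN{n,m,k}$ is uniformly dense in $C(K;\R^m)$.
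\item[(b)] If $\rho$ is admissible, then $\NN{n,m,k+1}$ is uniformly dense in $C(K;\R^m)$.
\end{enumerate}
In particular one may always take $k=\max\{2n,m\}$, and one may take $k=n+m-1$ if $m\ge n/2+2$.
\end{thm}

When $k=e(n,m)-1$ is allowed, part (a) lowers Hwang's bound for general activation functions by three neurons. Part (b) then lowers it by two, under a weaker hypothesis than that of Theorem \ref{thm:KL}.

The next proposition holds in all dimensions. It shows that there is no room for a further saving.

\begin{prop}\label{prop:all}
Let $\rho$ be continuous, and write $e=e(n,m)$.
\begin{enumerate}
\item[(a)] $w_\rho(n,m)\ge\max\{e-1,m\}$. If $\rho$ is monotone, then $w_\rho(n,m)\ge e$.
\item[(b)] If $\rho$ is curved, then $w_\rho(n,m)\le e$. If $\rho$ is admissible, then $w_\rho(n,m)\le e+1$.
\end{enumerate}
\end{prop}

The lower bounds $m$ and $e$ in part (a) are those of \cite{Cai} and \cite{Hwang}. For $m>2n$, the proposition gives $w_\rho(n,m)=m$ for every curved $\rho$. For smaller $m$, monotonicity decides the answer.

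\begin{thm}\label{thm:exact}
Suppose that one of the following holds:
\[
\text{(i) } n+3\le m\le 2n;\qquad \text{(ii) } m=2n;\qquad \text{(iii) } n\in\{4,7,8\}\text{ and } n/2+2\le m\le n.
\]
Then
\[
w_\rho(n,m)=\begin{cases} e(n,m)-1&\text{if $\rho$ is curved and not monotone,}\\ e(n,m)&\text{if $\rho$ is admissible and monotone.}\end{cases}
\]
The first value is the minimum over all continuous activation functions. It equals $2n$ in case (ii), and $n+m-1$ in case (iii).
\end{thm}

\begin{rem}
We do not decide whether the neuron can be saved when $e(n,m)-1<\min\{2n,3n/2+1\}$. This happens when $m$ is small compared with $n$. There, Proposition \ref{prop:all} leaves two possible values for a curved nonmonotone function. Piecewise affine functions such as $|x|$ are admissible but not curved, so only part (b) of Theorem \ref{thm:main} applies to them. We give no bounds on the depth.
\end{rem}

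\section{Universal approximation}

\subsection{Preliminaries}

We write points of $\R^k$ as $(t,z)$, with $t\in\R$ and $z\in\R^{k-1}$. For $\phi\colon\R\to\R$, let $\widehat\phi(t,z)=(\phi(t),z)$. A \emph{shear} is a map $(t,z)\mapsto(t+a(z),z)$ with $a$ continuous. The \emph{fold} is the map $Q(t,z)=(t^2,z)$. For $n\le k$, let $J\colon\R^n\to\R^k$ be the map that appends zeros.

\begin{dfn}
A \emph{model} on $\R^k$ is a set $\M$ of continuous maps $\R^k\to\R^k$ which contains the affine maps, and is closed under composition and under locally uniform limits. A map $B\to\R^k$ is \emph{reachable} if it is a uniform limit on $B$ of maps $F\circ J$ with $F\in\M$.
\end{dfn}

Uniform limits of reachable maps are reachable. If $p$ is reachable and $F\in\M$, then $F\circ p$ is reachable.

Let $\M^\rho_{k,l}$ be the closure of $\NN{k,k,l}$ under locally uniform convergence. The next lemma is the register idea of \cite{KL}.

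\begin{lem}\label{lem:model}
If $\rho$ is admissible, then $\M^\rho_{k,k}$ and $\M^\rho_{k,k+1}$ are models. The first contains $\widehat\rho$. The second contains $\widehat\phi$ for every function $\phi(t)=\lambda t+\mu\rho(at+b)$.
\end{lem}

\begin{proof}
Suppose that $\rho'(\alpha)\neq0$. By the definition of the derivative,
\[
\frac{\rho(\alpha+ht)-\rho(\alpha)}{h\rho'(\alpha)}\longrightarrow t\qquad(h\to0)
\]
locally uniformly in $t$. So a neuron can carry one coordinate through a layer with arbitrarily small error. Hence the affine maps and the listed maps are limits of networks with one hidden layer of the stated width. A composition of two networks is a network of the same width, since adjacent affine maps merge. Composition is continuous for locally uniform convergence, so the closures are also closed under composition.
\end{proof}

Say that a model $\M$ \emph{bends} if there are functions $\phi_j$ with $\widehat\phi_j\in\M$, positive numbers $\eta_j\to0$, and a continuous nonaffine function $r$ on $[-1,1]$, such that
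\begin{equation}\label{eq:bend}
\frac{\phi_j(t)-t}{\eta_j}\longrightarrow r(t)\qquad\text{uniformly on }[-1,1].
\end{equation}

\begin{lem}\label{lem:bend}
If $\rho$ is admissible, then $\M^\rho_{k,k+1}$ bends. If $\rho$ is curved, then $\M^\rho_{k,k}$ bends.
\end{lem}

\begin{proof}
For the first claim, choose $R$ such that $\rho$ is nonaffine on $[-R,R]$, and take $\phi_j(t)=t+\rho(Rt)/j$.

For the second, multiply $\rho$ by a constant so that $\rho'(\alpha)=1$. For large $j$ put $I_j=[\alpha-1/j,\alpha+1/j]$ and $L_j=\sup_{I_j}|\rho'-1|$. Then $L_j\to0$. For $[x-h,x+h]\subseteq I_j$, the second difference
\[
\Delta(x,h)=\rho(x+h)-2\rho(x)+\rho(x-h)
\]
satisfies $|\Delta(x,h)|\le2L_jh$. So $|\Delta(x,h)|/\sqrt h$ extends continuously by zero to $h=0$, and attains a maximum at some $(x_j,h_j)$. The maximum is positive because $\rho$ is not affine on $I_j$. Define
\[
c_j=\frac{\rho(x_j+h_j)+\rho(x_j-h_j)}2,\qquad s_j=\frac{\rho(x_j+h_j)-\rho(x_j-h_j)}2,
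\]
\[
\phi_j(t)=\frac{\rho(x_j+h_jt)-c_j}{s_j},\qquad \eta_j=\frac{|\Delta(x_j,h_j)|}{s_j},\qquad r_j(t)=\frac{\phi_j(t)-t}{\eta_j}.
\]
Then $\widehat\phi_j\in\M^\rho_{k,k}$. Since $s_j\ge(1-L_j)h_j$, we have $\eta_j\to0$. Also $r_j(\pm1)=0$ and $|r_j(0)|=1/2$. By maximality,
\[
|r_j(t+h)-2r_j(t)+r_j(t-h)|\le\sqrt h\qquad\text{whenever }[t-h,t+h]\subseteq[-1,1].
\]
Thus the piecewise affine interpolants of $r_j$ on the uniform partitions of $[-1,1]$ with meshes $2^{1-i}$ and $2^{-i}$ differ by at most $2^{-i/2}$, for each $i\ge0$. Summing these bounds shows that all the $r_j$ lie within $O(2^{-i/2})$ of a bounded subset of a finite-dimensional space. So $\{r_j\}$ is totally bounded in $C([-1,1])$, and a subsequence converges uniformly. Its limit $r$ is nonaffine, since $r(\pm1)=0\ne r(0)$.
\end{proof}

By a \emph{flow map} we mean the time-one map of a smooth, compactly supported, possibly time-dependent vector field. The inverse of a flow map is a flow map.

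\begin{prop}[Flow Model]\label{prop:flow}
Let $k\ge2$, and let $\M$ be a model on $\R^k$ that bends. Then $\M$ contains every flow map, every shear, and $\widehat\phi$ for every continuous monotone $\phi$. Every embedding $B\to\R^k$ is reachable.
\end{prop}

The proof is a Lie bracket argument of a kind familiar from control theory; compare \cite{CLT,DC,Flows}. It is given in Appendix \ref{app:flow}.

The next lemma is the only place where nonmonotonicity is used. It needs no regularity beyond continuity, and no isolated extremum.

\begin{lem}\label{lem:fold}
Let $\M$ be as in Proposition \ref{prop:flow}. If $\widehat\sigma\in\M$ for some continuous nonmonotone $\sigma$, then $Q\in\M$.
\end{lem}

\begin{proof}
There are points $a<b<c$ such that $\sigma(b)$ is either greater than both $\sigma(a)$ and $\sigma(c)$, or less than both. So a strict superlevel set of $\sigma$ or of $-\sigma$ has a bounded component. After composing with affine maps, we may assume that $\sigma(0)=\sigma(1)=0$ and that $\sigma>0$ on $(0,1)$.

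Fix $N$, and put $y_N=\sigma(1/2)$. For $i=N,\dots,1$ in turn, let $a_i$ and $b_i$ be the first and last points of $[0,1]$ at which $\sigma\ge y_i$. If $i>1$, put $y_{i-1}=\frac12\min_{[a_i,b_i]}\sigma>0$. Finally put $y_0=y_{-1}=0$, $a_0=0$ and $b_0=1$. Then
\[
y_0<\dots<y_N\qquad\text{and}\qquad a_0<\dots<a_N\le b_N<\dots<b_0.
\]
For $0\le i<N$ we have $y_{i-1}\le\sigma\le y_{i+1}$ on $[a_i,a_{i+1}]\cup[b_{i+1},b_i]$. On $[a_N,b_N]$ we have $\sigma\ge y_{N-1}$.

Choose continuous nondecreasing functions $\phi\colon\R\to\R$ and $\psi\colon\R\to[0,1]$ with
\[
\phi\Bigl(-1+\frac i{N+1}\Bigr)=a_i,\qquad \phi\Bigl(1-\frac i{N+1}\Bigr)=b_i,\qquad \psi(y_i)=\frac iN\qquad(0\le i\le N).
\]
If $1-|t|\in[\frac i{N+1},\frac{i+1}{N+1}]$ with $0\le i\le N$, then both $1-|t|$ and $\psi(\sigma(\phi(t)))$ lie in $[\frac{i-1}N,\frac{i+1}N]$. So these two functions differ by at most $2/N$ on $[-1,1]$. Since $\widehat\psi\circ\widehat\sigma\circ\widehat\phi\in\M$, rescaling and letting $N\to\infty$ shows that $(t,z)\mapsto(|t|,z)$ belongs to $\M$. Composing in the first coordinate with the monotone function $\max\{t,0\}^2$ gives $Q$.
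\end{proof}

\subsection{Fold Model}

Let $(p,q)\colon B\to\R^k\times\R$ be an embedding. We aim to reach $p$ while working only in $\R^k$, although $p$ may have self-intersections that no small perturbation removes.

The plan has three steps. First we contract $B$ into a thin neighbourhood of a cone over the self-intersections of $p$, in such a way that a flow of $\R^k$ undoes the contraction. On that neighbourhood, one coordinate of $p$ can be exchanged for $q$ to give an embedding into $\R^k$. Finally, one fold exchanges it back. Coning off a singular set is a classical device in embedding theory \cite{PWZ}. Maps that lift to embeddings are studied for their own sake in \cite{Mel}.

We start with the last step.

\begin{lem}\label{lem:two}
Let $\M$ be a model containing $Q$ and all shears. Let $Y\subseteq\R^k$ be a compact set that meets each line $\R\times\{z\}$ in at most two points. Then for every continuous $H\colon Y\to\R$, the map $(t,z)\mapsto(H(t,z),z)$ is a uniform limit on $Y$ of elements of $\M$.
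\end{lem}

\begin{proof}
Fix $\eps>0$. For each $z_0\in\R^{k-1}$ there is an affine function $\ell$ such that $t^2+\ell(t)=H(t,z_0)$ whenever $(t,z_0)\in Y$. The set
\[
\{(t,z)\in Y:|t^2+\ell(t)-H(t,z)|\ge\eps\}
\]
is compact, so its projection to $\R^{k-1}$ misses a neighbourhood of $z_0$. Combine these affine functions using a partition of unity in $z$. This gives continuous functions $a$ and $b$ with
\[
|t^2+a(z)t+b(z)-H(t,z)|<\eps\qquad\text{on }Y.
\]
The map $(t,z)\mapsto(t^2+a(z)t+b(z),z)$ is the shear by $a/2$, followed by $Q$, followed by the shear by $b-a^2/4$.
\end{proof}

For a smooth map $p\colon B\to\R^k$, define
\[
\Sigma(p)=\{x\in B: Dp(x)\text{ is not injective, or }p(x)=p(y)\text{ for some }y\in B\setminus\{x\}\}.
\]
We use the following observation twice. If $x_j\ne y_j$ have the same image under a smooth map, and both sequences converge to $x$, then the derivative at $x$ annihilates every limit point of $(x_j-y_j)/|x_j-y_j|$. It follows first of all that $\Sigma(p)$ is compact.

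Call a compact set $C\subseteq B$ a \emph{cone} if $0\in C$ and $\lambda C\subseteq C$ for all $\lambda\in[0,1]$. Write $C_\delta=\{x\in B:\dist(x,C)\le\delta\}$. This is again a cone, because $\dist(\lambda x,C)\le\lambda\dist(x,C)$.

\begin{lem}\label{lem:shrink}
Let $p\colon B\to\R^k$ be smooth, let $C$ be a cone containing $\Sigma(p)$, and let $\delta>0$. Then there are an embedding $\varphi\colon B\to\R^n$ with $\varphi(B)\subseteq C_\delta$, and a flow map $\Phi$ of $\R^k$, such that $p=\Phi\circ p\circ\varphi$ on $B$.
\end{lem}

\begin{proof}
Choose a smooth $\chi\colon\R^n\to[0,1]$ that vanishes near $C$ and equals $1$ wherever $\dist(\cdot,C)\ge\delta$. Let $\varphi_s$ be the flow of $X(x)=-\chi(x)x$. For $s\ge0$ it moves points radially inwards, so it maps $B$ into $B$ and $C_\delta$ into $C_\delta$. Choose $\tau>0$ with $\exp(-\tau)\le\delta$. A trajectory in $B$ that stayed outside $C_\delta$ during $[0,\tau]$ would end at $\exp(-\tau)x$, which is in $C_\delta$. Hence $\varphi_\tau(B)\subseteq C_\delta$.

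We claim that there is a smooth compactly supported field $Z$ on $\R^k$ with
\begin{equation}\label{eq:related}
Z(p(x))=Dp(x)X(x)\qquad(x\in B).
\end{equation}
The set $S=B\cap\operatorname{supp}\chi$ is compact and disjoint from $\Sigma(p)$. Let $x_0\in S$. Since $Dp(x_0)$ is injective, there are open sets $U\ni x_0$ and $O\ni p(x_0)$, and a smooth map $r\colon O\to\R^n$, such that $r(p(x))=x$ whenever $x\in U$ and $p(x)\in O$. The point $p(x_0)$ does not belong to the compact set $p(B\setminus U)$. So we may shrink $O$ to be bounded and to miss that set. The field $(Dp\cdot X)\circ r$ on $O$ then satisfies \eqref{eq:related} for \emph{every} $x\in B$ with $p(x)\in O$.

The zero field has the same property on the open set $\R^k\setminus p(S)$, since $X$ vanishes on $B\setminus S$. Cover $p(S)$ by finitely many of the sets $O$, and combine the fields using a partition of unity. This proves the claim.

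Let $\Phi_s$ be the flow of $Z$. By \eqref{eq:related}, $s\mapsto p(\varphi_s(x))$ is an integral curve of $Z$ for $x\in B$ and $s\ge0$. Hence $p\circ\varphi_\tau=\Phi_\tau\circ p$ on $B$. Take $\varphi=\varphi_\tau$ and $\Phi=\Phi_{-\tau}$.
\end{proof}

The next lemma uses three standard facts about semialgebraic sets \cite[Sections 2.8 and 9.3]{BCR}. A negative bound on a dimension means that the set is empty.
\begin{enumerate}
\item[(S1)] The image of a semialgebraic set under a semialgebraic map is semialgebraic, of no greater dimension.
\item[(S2)] If $A$ is semialgebraic and $\dim A\le d$, then $\overline A\setminus A$ is semialgebraic of dimension at most $d-1$.
\item[(S3)] Let $\mathcal P$ be a finite-dimensional vector space, and let $E$ and $I\subseteq\mathcal P\times E$ be semialgebraic. Suppose that each fibre of $I$ over $E$ is a linear subspace of codimension at least $c$. Then $\dim I\le\dim\mathcal P+\dim E-c$. Consequently, for a dense set of $p\in\mathcal P$, the fibre of $I$ over $p$ has dimension at most $\dim E-c$.
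\end{enumerate}

\begin{lem}\label{lem:generic}
Let $3n/2+1\le k\le2n$, and let $(p_0,q)\colon B\to\R^k\times\R$ be an embedding. Then $p_0$ is a uniform limit of smooth maps $p$ with the following property. There are a cone $C\supseteq\Sigma(p)$, a number $\delta>0$, and orthonormal coordinates on $\R^k$ in which $p=(h,v)\colon B\to\R\times\R^{k-1}$, such that
\begin{enumerate}
\item[(i)] on $C_\delta$, the map $(q,v)$ is injective and has injective derivative;
\item[(ii)] on $C_\delta$, the map $v$ takes each value at most twice.
\end{enumerate}
\end{lem}

\begin{proof}
Polynomials are dense in $C^1(B;\R^k)$, and embeddings are open in the $C^1$ topology. Let $\mathcal P$ be the space of polynomial maps $\R^n\to\R^k$ of degree at most $d$. For large $d\ge2$, it has a nonempty open subset on which $p$ is as close to $p_0$ as required and $(p,q)$ is an embedding.

The values of $p\in\mathcal P$ at three distinct points can be prescribed freely. So can the vector $Dp(x)u$, for fixed $x$ and $u\neq0$. This gives the codimensions below. Here $x,y,z$ are distinct points of $B$, and $u\in S^{n-1}$, $\theta\in S^{k-1}$.
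\[
\begin{array}{lclc}
\text{parameters}&\text{dimension}&\text{condition on }p&\text{codimension}\\ \hline
(x,y)&2n&p(x)=p(y)&k\\
(x,u)&2n-1&Dp(x)u=0&k\\
(x,y,z)&3n&p(x)=p(y)=p(z)&2k\\
(x,y,z,\theta)&3n+k-1&p(y)-p(x),\ p(z)-p(x)\in\R\theta&2k-2
\end{array}
\]
The exceptional set of $p$ in (S3) is semialgebraic with empty interior, hence nowhere dense. So we can choose $p$ in our open set to satisfy the conclusion of (S3) for all four rows.

The first two rows give $\dim\Sigma(p)\le2n-k$. The third shows that $p$ takes no value three times on $B$. The fourth shows that the set $T$ of quadruples satisfying its condition has
\[
\dim T\le3n-k+1\le k-1.
\]
Let $C=\{\lambda x:\lambda\in[0,1],\ x\in\Sigma(p)\cup\{0\}\}$. This is a semialgebraic cone of dimension at most $2n-k+1$. Consider three subsets of $S^{k-1}$.
\begin{enumerate}
\item[(1)] The directions of the nonzero vectors $p(x)-p(y)$, with $x,y\in C$. This set has dimension at most $2(2n-k+1)$. Our hypothesis forces $n\ge2$, so $3k\ge9n/2+3\ge4n+4$. Hence the dimension is at most $k-2$.
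\item[(2)] The directions of the nonzero vectors $Dp(x)u$, with $x\in C$ and $u\in S^{n-1}$. This set has dimension at most $3n-k\le k-2$.
\item[(3)] The projection of $\overline T\setminus T$ to $S^{k-1}$. By (S2), this set has dimension at most $k-2$.
\end{enumerate}
Choose $\theta\in S^{k-1}$ outside all three, and take it as the first vector of an orthonormal basis. Write $p=(h,v)$ in this basis. By (1) and (2), for $x,y\in C$ and $u\in\R^n$,
\begin{equation}\label{eq:same}
v(x)=v(y)\ \Longrightarrow\ p(x)=p(y),\qquad Dv(x)u=0\ \Longrightarrow\ Dp(x)u=0.
\end{equation}
Since $(p,q)$ is an embedding, $(q,v)$ is injective on $C$ and has injective derivative at each point of $C$. Both properties persist on $C_\delta$ for small $\delta$, by compactness and the observation following the definition of $\Sigma(p)$. This proves (i).

The set $T_\theta=\{(x,y,z):(x,y,z,\theta)\in T\}$ consists of all triples of distinct points of $B$ with the same image under $v$. By (3) it is closed, hence compact. It misses $C^3$, by \eqref{eq:same} and because $p$ takes no value three times. So it misses $(C_\delta)^3$ for small $\delta$. This proves (ii).
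\end{proof}

\begin{prop}[Fold Model]\label{prop:fold}
Let $k\ge\min\{2n,3n/2+1\}$, and let $\M$ be a model on $\R^k$ that bends and contains $Q$. If $(p,q)\colon B\to\R^k\times\R$ is an embedding, then $p$ is reachable.
\end{prop}

\begin{proof}
If $k>2n$, then $p$ is a uniform limit of embeddings, and Proposition \ref{prop:flow} applies. The case $(n,k)=(1,2)$ needs a planar argument, given in Appendix \ref{app:plane}. In every remaining case $3n/2+1\le k\le2n$.

Reachability is preserved by uniform limits and by orthogonal maps. So we may assume that $p=(h,v)$, $C$ and $\delta$ are as in the conclusion of Lemma \ref{lem:generic}. Take $\varphi$ and $\Phi$ from Lemma \ref{lem:shrink}.

By property (i), the map $G=(q,v)\circ\varphi$ is an embedding $B\to\R^k$. It is therefore reachable, by Proposition \ref{prop:flow}. By property (ii), the set $Y=G(B)$ meets each line $\R\times\{z\}$ at most twice. Apply Lemma \ref{lem:two} to $H=h\circ\varphi\circ G^{-1}$. It shows that $(h,v)\circ\varphi=p\circ\varphi$ is reachable. Finally $\Phi\in\M$, so $p=\Phi\circ p\circ\varphi$ is reachable.
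\end{proof}

\begin{rem}
For $n\ge2$ each approximation uses the fold at most once, however complicated the self-intersections of $p$ are. This also explains the restriction on $k$. A single fold is at most two-to-one, whereas for $k\le3n/2$ a map in general position can have triple points.
\end{rem}

\subsection{Key results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $l=k$ in case (a) and $l=k+1$ in case (b). Let $\M=\M^\rho_{k,l}$, and note that $k\ge\max\{n,2\}$. By Lemmas \ref{lem:model} and \ref{lem:bend}, $\M$ is a model that bends.

It also contains $\widehat\sigma$ for a nonmonotone $\sigma$. In case (a), take $\sigma=\rho$. In case (b), choose an interval on which $\rho$ is nonaffine, and let $\lambda$ be the slope of the chord over it. Then $\sigma(t)=\rho(t)-\lambda t$ is nonconstant on that interval and has equal values at its ends. In both cases Lemma \ref{lem:fold} gives $Q\in\M$.

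Let $f\in C(K;\R^m)$ and $\eps>0$. After rescaling and applying the Tietze Extension Theorem, we may assume that $K=B$. Let $\pi$ denote projection onto the first $m$ coordinates. Since $k+1\ge e(n,m)$ and $k\ge m$, there is an embedding $(p,q)\colon B\to\R^k\times\R$ such that $\pi\circ p$ is within $\eps$ of $f$. (Append zero coordinates if necessary.) By Proposition \ref{prop:fold}, there is $F\in\NN{k,k,l}$ such that $F\circ J$ is within $\eps$ of $p$ on $B$. The network $\pi\circ F\circ J\in\NN{n,m,l}$ is then within $2\eps$ of $f$.

The two explicit choices of $k$ satisfy the hypotheses by \eqref{eq:e}.
\end{proof}

\subsection{Optimality of these results}

\begin{proof}[Proof of Proposition \ref{prop:all}]
(a) Suppose that width $k$ is universal. If $k<m$, then every network has its image in a proper affine subspace. Such maps cannot approximate a map whose image contains the vertices of an $m$-simplex. If $k<n$, then every network takes the same value at $0$ and at some unit vector. Such maps cannot approximate $(|x|^2,0,\dots,0)$ on $B$. Hence $k\ge\max\{n,m\}$. Every network of width $k$ therefore has the form $\pi\circ F\circ J$, where $F$ is a composition of affine maps of $\R^k$ and copies of $\widehat\rho$.

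Let $\mathcal D_l$ be the closure of the group of smooth diffeomorphisms of $\R^l$ under locally uniform convergence. It is a model, since invertible affine maps are dense among affine maps. It contains the shears. For $F\in\mathcal D_l$, the map $F\circ J$ is a uniform limit of embeddings of $B$.

If $\rho$ is monotone, then mollifying it and adding a small linear function approximates it by diffeomorphisms of $\R$. So $\widehat\rho\in\mathcal D_k$, and $e\le k$.

For general $\rho$, consider the composition
\[
(t,z,s)\longmapsto(t,z,0)\longmapsto(t,z,\rho(t))\longmapsto(\rho(t),z,0)
\]
on $\R^k\times\R$. Its first and last steps are affine, and its middle step is a shear in the last coordinate. So it belongs to $\mathcal D_{k+1}$. It follows that $(y,s)\mapsto(F(y),0)$ belongs to $\mathcal D_{k+1}$ for every $F$ coming from a network. Hence $e\le k+1$.

(b) We have $e\ge\max\{n,2\}$, since embeddings $[-1,1]\to\R$ are monotone. By Lemma \ref{lem:bend} and Proposition \ref{prop:flow}, every embedding $B\to\R^e$ is reachable in $\M^\rho_{e,e}$ if $\rho$ is curved, and in $\M^\rho_{e,e+1}$ if $\rho$ is admissible. Now project onto the first $m$ coordinates, as in the proof of Theorem \ref{thm:main}.
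\end{proof}

It remains to check that $k=e(n,m)-1$ is allowed in Theorem \ref{thm:main} for the dimensions of Theorem \ref{thm:exact}. The following estimate is enough. Its proof, in Appendix \ref{app:lower}, adapts the antipodal arguments of \cite{Hwang,CW}.

\begin{lem}\label{lem:lower}
If $m\le2n$, then $e(n,m)\ge n+\lfloor m/2\rfloor+1$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Put $k=e(n,m)-1$. In case (i), Lemma \ref{lem:lower} gives $k\ge n+\lfloor m/2\rfloor$. This is at least $m$ because $m\le2n$, and at least $3n/2+1$ because $m\ge n+3$. In case (ii), Lemma \ref{lem:lower} and \eqref{eq:e} give $k=2n=m$.

In case (iii), the theorem of Chu and Weinkove quoted in Section 2 gives $w_{\tanh}(n,m)\ge n+m$. Since $\tanh$ is curved, Proposition \ref{prop:all}(b) and \eqref{eq:e} give $e(n,m)=n+m$. So $k=n+m-1\ge\max\{m,3n/2+1\}$.

In each case Theorem \ref{thm:main} gives the two upper bounds, and Proposition \ref{prop:all}(a) gives the matching lower bounds.
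\end{proof}

\section{Conclusion}

The embedding dimension $e(n,m)$ limits monotone activation functions, but smooth nonmonotone ones can go below it (Theorem \ref{thm:main}). For $m\ge n+3$, all curved nonmonotone functions have the same minimum width, and it is the least available to any continuous activation function (Proposition \ref{prop:all} and Theorem \ref{thm:exact}). In particular width $\max\{2n,m\}$ always suffices for them.

The fold also helps activation functions that cannot produce it alone. The spare neuron used to generate flows supplies a fold at no further cost. As a result, width $e(n,m)$ suffices for the entire class of Theorem \ref{thm:KL} when $n+3\le m\le2n$, and no smaller width serves that whole class.

The main question left by this work is for which pairs with $n$ much larger than $m$ the neuron can still be saved. Any construction there that uses triple points will need more than one fold.

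\begin{thebibliography}{99}
\small
\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{Cai} Y.~Cai. Achieve the minimum width of neural networks for universal approximation. \emph{ICLR}, 2023.
\bibitem{CW} B.~Chu and B.~Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229, 2026.
\bibitem{CLT} C.~Cuchiero, M.~Larsson and J.~Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. \emph{SIAM J. Math. Data Sci.} 2, 2020.
\bibitem{DC} Y.~Duan and Y.~Cai. A minimal control family of dynamical systems for universal approximation. arXiv:2312.12903, 2023.
\bibitem{HS} B.~Hanin and M.~Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
\bibitem{Hirsch} M.~W.~Hirsch. \emph{Differential Topology}. Springer, 1976.
\bibitem{Hwang} G.~Hwang. Minimum width for deep, narrow MLP: a diffeomorphism approach. \emph{NeurIPS}, 2025. arXiv:2308.15873.
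\bibitem{Johnson} J.~Johnson. Deep, skinny neural networks are not universal approximators. \emph{ICLR}, 2019.
\bibitem{KL} P.~Kidger and T.~Lyons. Universal approximation with deep narrow networks. \emph{COLT}, 2020. arXiv:1905.08539.
\bibitem{Kim} N.~Kim, C.~Min and S.~Park. Minimum width for universal approximation using ReLU networks on compact domain. \emph{ICLR}, 2024.
\bibitem{Li} L.~Li, Y.~Duan, G.~Ji and Y.~Cai. Minimum width of leaky-ReLU neural networks for uniform universal approximation. arXiv:2305.18460, revised version.
\bibitem{Mel} S.~A.~Melikhov. Lifting generic maps to embeddings. The double point obstruction. arXiv:1711.03518, 2017.
\bibitem{Park} S.~Park, C.~Yun, J.~Lee and J.~Shin. Minimum width for universal approximation. \emph{ICLR}, 2021.
\bibitem{PWZ} R.~Penrose, J.~H.~C.~Whitehead and E.~C.~Zeeman. Imbedding of manifolds in Euclidean space. \emph{Ann. of Math.} 73, 1961.
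\bibitem{Pom} Ch.~Pommerenke. \emph{Boundary Behaviour of Conformal Maps}. Springer, 1992.
\bibitem{RL} J.~Ren and L.-H.~Lim. Low-dimensional topology of deep neural networks. \emph{ICML}, 2026. arXiv:2606.31856.
\bibitem{Rochau} D.~Rochau, R.~Chan and H.~Gottschalk. New advances in universal approximation with neural networks of minimal width. arXiv:2411.08735, 2024.
\bibitem{Shin} J.~Shin, N.~Kim, G.~Hwang and S.~Park. Minimum width for universal approximation using squashable activation functions. arXiv:2504.07371, 2025.
\bibitem{Yang} X.-S.~Yang, Q.~Zhou and X.~Zhou. Minimum width of deep narrow networks for universal approximation. arXiv:2511.06837, 2025.
\bibitem{Flows} \emph{Universal approximation by neural flows with separation structure}. arXiv:2612.39034, 2026.
\end{thebibliography}

\appendix

\section{Proof of the Flow Model (Proposition \ref{prop:flow})}\label{app:flow}

Write $\partial_1,\dots,\partial_k$ for the standard constant vector fields. For open $U\subseteq\R^k$, let $\V(U)$ be the set of continuous fields $X\colon U\to\R^k$ such that, for every compact $L\subseteq U$,
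\[
\inf_{F\in\M}\ \sup_{x\in L}|F(x)-x-\tau X(x)|=o(\tau)\qquad(\tau\downarrow0).
\]
These sets have three properties.
\begin{enumerate}
\item[(V1)] $\V(U)$ contains the affine fields. It is closed under positive multiples, sums and locally uniform limits. For sums, compose a map that is $\id+\tau X+o(\tau)$ on $L$ with one that is $\id+\tau Y+o(\tau)$ on a compact neighbourhood of $L$. The other assertions follow directly from the definition.
\item[(V2)] Let $\Phi$ be a smooth diffeomorphism with $\Phi,\Phi^{-1}\in\M$. If $X\in\V(U)$, then $\Phi^*X=(D\Phi)^{-1}(X\circ\Phi)$ belongs to $\V(\Phi^{-1}(U))$. To see this, replace $F$ by $\Phi^{-1}\circ F\circ\Phi$.
\item[(V3)] If $X\in\V(\R^k)$ is smooth and complete, then its flow at any time $s>0$ belongs to $\M$. This is the convergence of Euler's method. Fix a compact set of initial points, and a closed ball containing a neighbourhood of their trajectories up to time $s$. Put $\tau=s/N$, and iterate $N$ times a map in $\M$ that is $\id+\tau X+o(\tau)$ on that ball. The errors satisfy $E_{i+1}\le(1+O(\tau))E_i+o(\tau)$, so they tend to zero uniformly as $N\to\infty$.
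\end{enumerate}

\paragraph{A first nonaffine field.}
Let $r$, $\phi_j$ and $\eta_j$ be as in \eqref{eq:bend}, and let $U=\{|x_1|<1\}$. Fix a compact $L\subseteq U$. For small $\tau$, choose $j$ such that $\eta_j\le\tau^2$ and the error in \eqref{eq:bend} is at most $\tau$. Put $N=\lfloor\tau/\eta_j\rfloor$. Each application of $\widehat\phi_j$ moves a point of $U$ by $O(\eta_j)$. So the first $N$ iterates of $x\in L$ stay within $O(\tau)$ of $x$. By the uniform continuity of $r$,
\[
(\widehat\phi_j)^N(x)=x+N\eta_j\bigl(r(x_1)+o(1)\bigr)\partial_1=x+\tau r(x_1)\partial_1+o(\tau).
\]
Hence $r(x_1)\partial_1\in\V(U)$.

\paragraph{Quadratic fields.}
Convolve $r$ with a smooth probability density supported in $[-\delta,\delta]$. The result $\tilde r$ is smooth on $(-1+\delta,1-\delta)$, and is a uniform limit there of convex combinations of translates of $r$. By (V1) and (V2), $\tilde r(x_1)\partial_1\in\V(\{|x_1|<1-\delta\})$. For small $\delta$ the function $\tilde r$ is nonaffine, so $\tilde r''(t_0)\ne0$ for some $t_0$.

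For $h\ne0$, pull this field back by $x\mapsto(t_0+hx_1,x_2,\dots,x_k)$, subtract an affine field, and divide by $|h|$. We find that
\[
\frac{\tilde r(t_0+hx_1)-\tilde r(t_0)-hx_1\tilde r'(t_0)}{h|h|}\,\partial_1
\]
belongs to $\V$ of any given bounded open set, once $|h|$ is small. Letting $h\to0$ from either side gives $\pm x_1^2\partial_1\in\V(\R^k)$.

\paragraph{All fields.}
Let $\mathcal L=\V(\R^k)\cap(-\V(\R^k))$. This is a closed linear space, invariant under invertible linear changes of coordinates. Suppose that $x_1^d\partial_1\in\mathcal L$. Then $\ell(x)^dv\in\mathcal L$ for every linear form $\ell$ and vector $v$ with $\ell(v)=1$. For fixed $\ell\ne0$ these vectors span $\R^k$, and the powers $\ell^d$ span the homogeneous polynomials of degree $d$. So $\mathcal L$ contains all homogeneous polynomial fields of degree $d$.

In particular $X=x_1^2\partial_2\in\mathcal L$; here we use $k\ge2$. By (V3), its flow $S_s(x)=x+sx_1^2\partial_2$ belongs to $\M$ for all real $s$. By (V2), for smooth $Y\in\mathcal L$,
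\[
DY\cdot X-DX\cdot Y=\lim_{s\to0}\frac{S_s^*Y-Y}{s}\in\mathcal L.
\]
For $d\ge2$ and $Y=x_1^{d-1}x_2\,\partial_1+x_1^{d-2}x_2^2\,\partial_2$, the left side equals $x_1^{d+1}\partial_1$. By induction $\mathcal L$ contains all polynomial fields, and hence all continuous fields.

By (V3), $\M$ contains the flows of all smooth compactly supported autonomous fields. Freezing a time-dependent field on short time intervals, and passing to the limit, shows that $\M$ contains every flow map.

\paragraph{Embeddings, shears and monotone maps.}
Let $G\colon B\to\R^k$ be an embedding. The maps
\[
G_s(x)=G(0)+\frac{G(sx)-G(0)}s\quad(0<s\le1),\qquad G_0(x)=G(0)+DG(0)x
\]
form a smooth family of embeddings, joining an affine map to $G$. By the Isotopy Extension Theorem \cite[Chapter 8, Theorem 1.3]{Hirsch}, a smooth isotopy of a compact submanifold of $\R^k$ extends to a compactly supported ambient isotopy. So $G=\Phi\circ G_0$ for a flow map $\Phi$, and $G$ is reachable.

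Apply this with $n=k$, on balls of increasing radius. It follows that every smooth diffeomorphism of $\R^k$ belongs to $\M$. Shears, and the maps $\widehat\phi$ with $\phi$ continuous and monotone, are locally uniform limits of smooth diffeomorphisms. So they belong to $\M$ as well. \qed

\section{Proof of Proposition \ref{prop:fold} for plane curves}\label{app:plane}

Let $n=1$ and $k=2$. We show that every continuous curve $[-1,1]\to\R^2$ is reachable. Call $s<t$ a \emph{double pair} of a curve $\gamma$ if $\gamma(s)=\gamma(t)$. Smooth immersions with finitely many double pairs are dense, by the first two dimension counts in the proof of Lemma \ref{lem:generic}. We treat such an immersion $\gamma$ by induction on its number of double pairs. If there are none, then $\gamma$ is an embedding and Proposition \ref{prop:flow} applies.

\paragraph{Choosing where to unfold.}
Otherwise the image $\Gamma$ of $\gamma$ is a finite plane graph. Its vertices are the multiple points and $\gamma(\pm1)$. A double pair with $t-s$ minimal gives a simple closed curve in $\Gamma$, so $\Gamma$ has a bounded face. Follow a path from that face to the unbounded face $U$, avoiding the vertices and crossing the edges transversally. We find an edge with $U$ on one side and a different face on the other. Let $\gamma(s_0)$ be an interior point of that edge.

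We claim that some double pair satisfies $s<s_0<t$. If not, then the compact sets $\gamma([-1,s_0])$ and $\gamma([s_0,1])$ meet only at $\gamma(s_0)$. Take two points close to $\gamma(s_0)$, on opposite sides of the edge. Neither set separates them, since a short path can pass around its free end $\gamma(s_0)$. Janiszewski's Theorem \cite[Section 1.1]{Pom} states that if two compact plane sets have connected intersection, and neither separates two given points, then their union does not separate those points. So the two points lie in the same face, a contradiction.

\paragraph{Unfolding.}
Choose a smooth embedded arc that leaves $\gamma(s_0)$ transversally and then stays in $U$. Let it finish with a horizontal segment to the left of $\Gamma$, so that its endpoint is its unique leftmost point. A thin tubular neighbourhood of the arc has coordinates $(a,b)\in(-\eps,1+\eps)\times(-\eps,\eps)$ with the following properties. The arc is $[0,1]\times\{0\}$. The part of $\Gamma$ in the neighbourhood is $\{a=0\}$. Near $a=1$, the first Cartesian coordinate is a constant minus $a$.

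Let $\beta\colon(-\eps,\eps)\to[0,1]$ be smooth and compactly supported, with a unique maximum $\beta(0)=1$ and with $\beta''(0)<0$. Let $\chi$ be smooth, compactly supported in $(-\eps,1+\eps)$, and equal to $1$ on $[0,1]$. The time-one map $\Phi$ of $\chi(a)\beta(b)\partial_a$ sends $(0,b)$ to $(\beta(b),b)$. If the neighbourhood is thin enough, then the first coordinate of $\Phi\circ\gamma$ has a unique global minimum, at $s_0$, and this minimum is nondegenerate.

Composing $\Phi$ with a translation, we obtain $\Psi$ with $\Psi^{-1}\in\M$ and
\[
\Psi(\gamma(s))=\bigl((s-s_0)^2u(s),\ v(s)\bigr),
\]
where $u$ and $v$ are smooth and $u>0$. Define
\[
\tilde\gamma(s)=\bigl((s-s_0)\sqrt{u(s)},\ v(s)\bigr).
\]
Then $\gamma=\Psi^{-1}\circ Q\circ\tilde\gamma$. So $\tilde\gamma$ is an immersion, and each of its double pairs is a double pair of $\gamma$. None of them satisfies $s<s_0<t$, because the first coordinate of $\tilde\gamma$ has the sign of $s-s_0$. Thus $\tilde\gamma$ has fewer double pairs than $\gamma$. It is reachable by induction, and hence so is $\gamma$. \qed

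\section{Proof of Lemma \ref{lem:lower}}\label{app:lower}

Put $d=n-\lceil m/2\rceil$, so that $0\le d\le n-1$ and $2d+m\le2n$. We construct a map $f\colon2B\to\R^m$ that cannot be approximated by the first $m$ coordinates of continuous injections $2B\to\R^{m+d}$. After rescaling, this gives $e(n,m)\ge m+d+1=n+\lfloor m/2\rfloor+1$.

\paragraph{The map $f$.}
Write $x=(x',y)\in\R^{d+1}\times\R^{n-d-1}$, and let $S$ be the unit sphere of $\R^{d+1}\times\{0\}$. Let $\mathcal Q$ be the space of real polynomials of degree at most three on $\R^n$ whose restriction to $S$ is even.

For $u\in S$, the linear map $P\mapsto(\nabla P(u),\nabla P(-u))$ on $\mathcal Q$ has rank at least $2n-d$. Indeed, the polynomials $\ell(x')(|x'|^2-1)$ and $\ell(x')y_j$, with $\ell$ affine, vanish on $S$. Their linear combinations realise every pair of normal vectors to $S$ at $u$ and $-u$, which accounts for $2(n-d)$ dimensions. For $w$ tangent to $S$ at $u$, the even polynomial $(u\cdot x)(w\cdot x)$ has gradient $w$ at $u$, which accounts for $d$ more.

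So for $(u,\xi)\in S\times S^{m-1}$, the condition $Df(u)^{\mathsf T}\xi=Df(-u)^{\mathsf T}\xi=0$ on $f\in\mathcal Q^m$ has codimension at least $2n-d$. This exceeds $d+m-1$. By (S3), some $f\in\mathcal Q^m$ satisfies it for no $(u,\xi)$. By compactness, there is $c>0$ with
\[
|Df(u)^{\mathsf T}\xi|^2+|Df(-u)^{\mathsf T}\xi|^2\ge c\qquad(u\in S,\ |\xi|=1).
\]

\paragraph{The obstruction.}
For $u\in S$ and $|\xi|\le1$, put $x(u,\xi)=u+\delta\,Df(u)^{\mathsf T}\xi$. For small $\delta>0$, the points $x(u,\xi)$ and $x(-u,-\xi)$ are distinct and lie in $2B$. Since $f(u)=f(-u)$, Taylor's Theorem gives, again for small $\delta$,
\[
\xi\cdot\bigl(f(x(u,\xi))-f(x(-u,-\xi))\bigr)\ge c\delta-O(\delta^2)\ge c\delta/2\qquad(|\xi|=1).
\]
Let $g=(g_1,g_2)\colon2B\to\R^m\times\R^d$ be continuous, with $|g_1-f|<c\delta/4$ everywhere. Define
\[
G(u,\xi)=g(x(u,\xi))-g(x(-u,-\xi)).
\]
Then $G(-u,-\xi)=-G(u,\xi)$, and $(\xi,0)\cdot G(u,\xi)>0$ when $|\xi|=1$.

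On the unit sphere of $\R^{d+1}\times\R^m$, with points $(a,\xi)$, define
\[
\widetilde G(a,\xi)=\begin{cases}
G(a/|a|,\ 2\xi)&\text{if }|\xi|\le1/2,\\
(2-2|\xi|)\,G(a/|a|,\ \xi/|\xi|)+(2|\xi|-1)(\xi,0)&\text{if }1/2\le|\xi|<1,\\
(\xi,0)&\text{if }|\xi|=1.
\end{cases}
\]
This is a continuous odd map $S^{m+d}\to\R^{m+d}$, so it has a zero by the Borsuk--Ulam Theorem. Where $|\xi|\ge1/2$, its inner product with $(\xi,0)$ is positive. The zero therefore comes from a zero of $G$, and $g$ is not injective. \qed

\end{document}
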